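# On coupled vertex-fixing relaxations of maximum k-section and their worst-case gap

Claude

*Autonomous unpublished manuscript*

**Abstract** De Klerk, Pasechnik, Sotirov and Dobre obtained a semidefinite programming bound for maximum $k$-section by fixing one vertex, and proved that it is never weaker than the basic bound of Karisch and Rendl. We prove a dominance theorem with a polynomial margin. Consider graphs with real weights, $k\ge2$ parts of size $m\ge3$, and at most $n$ vertices. Measure bounds and optima by their excess over the trivial lower bound, which is the total weight minus $k\binom m2$ times the largest weight. In this measure, the worst-case ratio over all $k$ of the vertex-fixing bound is $n^{1/3}$ up to a logarithmic factor, even for the best choice of vertex. The same holds for the Karisch–Rendl bound with all triangle and independent set inequalities. Letting the programs for the different vertices share their variables gives a bound that dominates the vertex-fixing bound on every instance and has worst-case ratio $O(n^{2/7})$. This is tight up to a logarithmic factor. Fixing $t-2$ vertices in the same way gives ratio $O((k+m^{t-1})^{1/t})$.

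**Keywords** Maximum section · Graph equipartition · Semidefinite programming · Integrality gap

**Mathematics Subject Classification** 90C22 · 90C27 · 05C80

## 1 Introduction

Let a weighted graph have $n=km$ vertices. A $k$-section divides the vertices into $k$ parts of size $m$, and its weight is the total weight of the edges between different parts. The maximum $k$-section problem asks for the heaviest one. We allow weights of either sign, so minimum $k$-section is included.

The standard semidefinite programming (SDP) bound is $k\text{-}GP_{R2}$ of Karisch and Rendl [13]. Adding triangle and independent set inequalities gives their bound $k\text{-}GP_{R3}$, which de Meijer et al. [6] describe as the strongest current SDP bound for the problem. De Klerk, Pasechnik, Sotirov and Dobre [5] took another route and fixed the part of one vertex. Their main theorem states that the resulting bound dominates $k\text{-}GP_{R2}$. For a graph without symmetry they solve $n$ programs, one for each vertex, and keep the best value.

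Van Dam and Sotirov [18] later fixed a pair of vertices. De Klerk, E.-Nagy, Sotirov and Truetsch [4] combined the second level of the reformulation-linearization technique [17] with linear matrix inequalities, and improved the bounds for certain strongly regular graphs. The comparisons in this line of work are qualitative or numerical. To our knowledge, it was not known whether any of these strengthenings improves on $k\text{-}GP_{R2}$ by a polynomial factor in the worst case.

We study this question for $k\ge2$ and $m\ge3$. For nonnegative weights, every bound not exceeding the total weight is within a factor $k/(k-1)$ of the optimum, so the plain ratio says little when $k$ is large. We therefore subtract the trivial lower bound from both the bound and the optimum, and call the worst-case ratio of the differences the *gap* (Definition 1). For minimum $k$-section with nonnegative weights, this is the integrality gap for the weight kept inside the parts.

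We consider bounds $SDP_t$, $t\ge2$, with $SDP_2=k\text{-}GP_{R2}$. The bound $SDP_3$ couples the $n$ programs of [5], and its size has the same order as theirs taken together. We prove the following.

- The bound $SDP_3$ dominates the bound of [5] for every choice of the fixed vertex, and its gap is $O(n^{2/7})$ for every $k$.
- The bound of [5], $k\text{-}GP_{R2}$ and $k\text{-}GP_{R3}$ all have gap $O(n^{1/3})$, and gap $\Omega(n^{1/3}/\ln n)$ when $k=m^2$.
- For all $m\le k$ we determine the gaps of these four bounds to within a factor $O(\ln n)$. In particular, the exponent $2/7$ is sharp for $SDP_3$.
- The gap of $SDP_t$ is $O((k+m^{t-1})^{1/t})$. For $k=m^3$, this makes $SDP_4$ polynomially stronger than all four bounds.

The contribution is the analysis. The bounds $SDP_t$ are built by standard lifting, as in [17] and the block-diagonal hierarchy of Gvozdenović, Laurent and Vallentin [11]. The bound $SDP_3$ is a compact relative of the bound in [4], and we have not determined whether the two coincide.

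Several ideas come from the problem of finding one dense subgraph. There, Feige, Kortsarz and Peleg [7] obtained an approximation ratio of about $n^{1/3}$, and Feige and Seltser [8] used random graphs to exhibit an SDP gap of about $n^{1/3}$. Bhaskara et al. [1] reached the ratio $n^{1/4+\varepsilon}$ by counting small trees, with relaxations whose constraints depend on the graph. We borrow the counting of trees from [1], and the tree-weighted fractional solutions of Sect. 6.2 follow [2].

For partitions, Feo and Khellaf [9] obtained the ratio $O(m)$ from matchings, and Chuzhoy et al. [3] related the unweighted problem to dense subgraphs. Our estimates concern whole partitions, arbitrary weights, and feasible regions that do not depend on the weights.

### 1.1 Outline

Section 2 recalls the known bounds. Section 3 defines $SDP_t$ and proves dominance on every instance. Section 4 introduces the gap and the vertex prices used to estimate it. Upper estimates follow in Sect. 5, and lower estimates and the resulting comparison in Sect. 6.

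### 1.2 Notation

Throughout, $k\ge2$, $m\ge3$, $n=km$ and $V=\{1,\dots,n\}$. The weight matrix $W$ is real and symmetric with zero diagonal, and $OPT$ is the maximum weight of a $k$-section.

We write $I$ and $J$ for the identity and all-ones matrices, $e$ for the all-ones vector, $e_i$ for the standard basis vectors, and $\chi^S$ for the incidence vector of $S\subseteq V$. We put $\langle A,B\rangle=\operatorname{trace}(A^TB)$. The relation $\ge$ is entrywise, $\succeq$ is the semidefinite order, $\|\cdot\|$ is the Euclidean or spectral norm, and $a^+=\max\{a,0\}$.

For a vector $p$ and a symmetric matrix $A$, let $p(S)=\sum_{i\in S}p_i$ and $A(S)=\sum_{i<j,\ i,j\in S}A_{ij}$. The polytope
$$\mathcal H=\{u\in[0,1]^n : e^Tu\le m\}$$
has the vertices $\chi^S$ with $|S|\le m$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Known SDP relaxations

### 2.1 The bounds of Karisch and Rendl

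The bound $k\text{-}GP_{R2}$ is
$$\max\left\{\tfrac12\langle W,J-X\rangle : \operatorname{diag}(X)=e,\ Xe=me,\ X\ge0,\ X\succeq0\right\}.\tag{1}$$
Adding the triangle inequalities
$$X_{ri}+X_{rj}\le1+X_{ij}\qquad(r,i,j\in V)\tag{2}$$
gives the bound called SDP-MET in [16]. Adding also the independent set inequalities
$$X(S)\ge1\qquad(|S|=k+1)\tag{3}$$
gives $k\text{-}GP_{R3}$.

### 2.2 The vertex-fixing bound

Fix $r\in V$, let a bar denote deletion of the index $r$, and put $w=\overline{We_r}$. The bound of [5], which we denote by $SDP_{\rm fix}(r)$, is the maximum of
$$\langle\operatorname{Diag}(w),X_5\rangle+\tfrac12\langle\bar W,X_3+X_4+X_7\rangle$$
over nonnegative matrices $X_1,\dots,X_7$ of order $n-1$ satisfying
$$\begin{gathered}
X_1+X_5=I,\qquad X_3=X_4^T,\qquad \textstyle\sum_i\langle J,X_i\rangle=(n-1)^2,\\
\operatorname{trace}X_1=m-1,\quad\operatorname{trace}X_5=n-m,\quad\operatorname{trace}(X_2+X_3+X_4+X_6+X_7)=0,\\
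\begin{pmatrix}X_1+X_2&X_3\\X_4&X_5+X_6+X_7\end{pmatrix}\succeq0,\\
(m-2)X_1\succeq X_2,\qquad(m-1)X_5\succeq X_6,\qquad(k-2)(X_5+X_6)\succeq X_7.
\end{gathered}\tag{4}$$
For $k=2$ one sets $X_7=0$. We have removed the scaling factors of [5] by congruence.

Write $SDP_{\rm fix}=\min_rSDP_{\rm fix}(r)$. Theorems 5 and 6 of [5] state that
$$SDP_{\rm fix}(r)\le k\text{-}GP_{R2}\qquad(r\in V).\tag{5}$$

Feasible points of (4) can be built from two matrices.

**Lemma 1** *Let $X,Z$ be symmetric of order $n$, and put $z=Xe_r$ and $N=J-ze^T-ez^T-X+2Z$. Suppose that*
$$\begin{gathered}
\operatorname{diag}(X)=e,\quad Xe=me,\quad\operatorname{diag}(Z)=Ze_r=z,\quad Ze=mz,\\
0\le Z\le X,\quad Z\le ze^T,\quad N\ge0,\quad Z\succeq0,\quad(k-2)(X-Z)\succeq N.
\end{gathered}$$
*Then $SDP_{\rm fix}(r)\ge\frac12\langle W,J-X\rangle$.*

*Proof* The equations alone imply
$$\begin{gathered}\operatorname{diag}(N)=0,\qquad Ne_r=(X-Z)e_r=0,\\ (X-Z)e=m(e-z),\qquad Ne=(k-2)m(e-z).\end{gathered}\tag{6}$$
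Since $N\ge0$, it follows that $N=0$ if $k=2$. Define
$$\begin{gathered}X_1=\operatorname{Diag}(\bar z),\quad X_2=\bar Z-X_1,\quad X_3=X_4^T=\bar ze^T-\bar Z,\\ X_5=I-X_1,\quad X_6=\bar X-\bar Z-X_5,\quad X_7=\bar N.\end{gathered}$$
These matrices are nonnegative and sum to $J$. Only $X_1$ and $X_5$ have nonzero diagonal entries, and $e^T\bar z=m-1$. So the linear constraints of (4) hold.

Let $Z$ be the Gram matrix of $v_1,\dots,v_n$. The block matrix in (4) is the Gram matrix of the vectors $v_i$ $(i\ne r)$ followed by the vectors $v_r-v_i$ $(i\ne r)$.

Next, $X_2e=(m-2)\bar z$ and $X_6e=(m-1)(e-\bar z)$. Hence $(m-2)X_1-X_2$ and $(m-1)X_5-X_6$ are Laplacians of nonnegatively weighted graphs, and so are positive semidefinite. The last inequality of (4) follows from $(k-2)(X-Z)\succeq N$.

Finally, $X_3+X_4+X_7=J-\bar X$, so the objective value is $\frac12\langle W,J-X\rangle$. □

## 3 The coupled bounds

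Let $t\ge2$. We use a variable $y_S$ for each $S\subseteq V$ with $1\le|S|\le t$, meant to indicate that $S$ lies within one part. We write $y_{abc}$ for $y_{\{a,b,c\}}$, and so on, allowing repeated indices.

For $|S|\le t-2$ put $Z^S=(y_{S\cup\{i,j\}})_{i,j\in V}$, and let $X=Z^\emptyset$. If $t\ge3$, put $Z^r=Z^{\{r\}}$, and let $N^r$ be the matrix $N$ of Lemma 1 for the pair $(X,Z^r)$.

The bound $SDP_t$ is the maximum of $\frac12\langle W,J-X\rangle$ subject to
$$y_i=1\qquad(i\in V),\tag{7}$$
$$0\le y_{S\cup\{j\}}\le y_S\ \ (j\in V),\qquad\sum_{j\in V}y_{S\cup\{j\}}=my_S\qquad(1\le|S|\le t-1),\tag{8}$$
$$Z^S\succeq0\qquad(0\le|S|\le t-2),\tag{9}$$
and, if $t\ge3$,
$$N^r\ge0,\qquad(k-2)(X-Z^r)\succeq N^r\qquad(r\in V).\tag{10}$$

For $t=2$ this is (1). For $t=3$ there are $O(n^3)$ variables and linear constraints, and $2n+1$ matrix inequalities of order $n$. The programs for different fixed vertices are coupled through $X$ and through the identities $Z^r_{ij}=Z^i_{rj}$.

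**Theorem 1** *For every $W$ and every $t\ge3$,*
$$OPT\le SDP_{t+1}\le SDP_t\le\min\{SDP_{\rm fix},\ \text{SDP-MET}\}\le k\text{-}GP_{R2}.$$

*Proof* Given a $k$-section, let $y_S=1$ if $S$ lies within a part, and $y_S=0$ otherwise. Then (7)–(9) hold. With $z=Xe_r$, the matrix $X-Z^r$ is the sum of $\chi^C(\chi^C)^T$ over the $k-1$ parts $C$ that avoid $r$, and
$$N^r=(e-z)(e-z)^T-(X-Z^r)\ge0.$$
The matrix inequality in (10) reads $(k-1)(X-Z^r)\succeq(e-z)(e-z)^T$, which follows from Cauchy–Schwarz. This proves the first inequality. The second follows by dropping variables.

For feasible $y$, each pair $(X,Z^r)$ satisfies the hypotheses of Lemma 1, so $SDP_t\le SDP_{\rm fix}$. Moreover $X$ is feasible for (1), and the inequalities $N^r+2(X-Z^r)\ge0$ are exactly (2). □

## 4 The gap and vertex prices

### 4.1 The gap of a bound

Let $w^*\ge\max_{i\ne j}W_{ij}$. Every $k$-section leaves exactly $k\binom m2$ pairs uncut, so its weight is at least
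$$LB=W(V)-k\tbinom m2w^*.$$

**Definition 1** The *gap* of an upper bound $\mathcal B$, for given $k$ and $m$, is the least $\rho$ such that
$$\mathcal B-LB\le\rho\,(OPT-LB)$$
for all $W$ and all $w^*\ge\max_{i\ne j}W_{ij}$.

Increasing $w^*$ adds the same amount to both differences, so the smallest admissible $w^*$ is the critical one.

The matrix $A=w^*(J-I)-W$ is symmetric and nonnegative with zero diagonal. If $\operatorname{diag}(X)=e$ and $Xe=me$, then
$$\tfrac12\langle W,J-X\rangle-LB=\tfrac12\langle A,X\rangle.\tag{11}$$
In particular, $OPT-LB$ equals
$$\operatorname{opt}(A):=\max\{A(C_1)+\dots+A(C_k) : C_1,\dots,C_k\text{ is a }k\text{-section}\}.$$
Minimum $k$-section with nonnegative weights $A$ corresponds to $W=-A$ and $w^*=0$.

### 4.2 Vertex prices

**Definition 2** A vector $p$ with positive entries is a *price vector* for a symmetric nonnegative matrix $M$ if
$$u^TMv\le p^Tu+p^Tv\qquad(u,v\in\mathcal H).$$

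A price vector for $M$ is also one for every symmetric $M'$ with $0\le M'\le M$.

The next lemma uses a linear program over candidate parts, as in [12, 3], and the rounding scheme of Kleinberg and Tardos [14].

**Lemma 2** *Let $A\ne0$ be symmetric and nonnegative with zero diagonal. Then $A$ has a price vector $p$ with $Ae\le kp$ and $e^Tp\le33\operatorname{opt}(A)$.*

*Proof* Let $p^0\ge0$ minimize $e^Tp^0$ subject to $p^0(S)\ge A(S)$ for $1\le|S|\le m$. By duality there are weights $\pi_S\ge0$ on these sets with
$$\sum_{S\ni i}\pi_S\le1\quad(i\in V),\qquad\sum_S\pi_SA(S)=e^Tp^0.$$
Raise the weights of singletons until the $n$ inequalities are equalities.

Draw sets independently with probabilities proportional to $\pi_S$. At each draw, form a cell from the elements of the drawn set that are not yet in a cell. Two vertices $i,j$ share a cell if the first drawn set meeting $\{i,j\}$ contains both. This has probability at least $\frac12\sum_{S\ni i,j}\pi_S$. So there is a partition into cells $C$ of size at most $m$ with $\sum_CA(C)\ge\frac12e^Tp^0$.

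Merge pairs of cells whose union has size at most $m$, for as long as possible. At most one remaining cell has size at most $m/2$, so between $k$ and $2k$ cells remain. Keep the $k$ heaviest and fill them up with the other vertices. This shows that
$$e^Tp^0\le4\operatorname{opt}(A).$$

For $|U|\ge m$, averaging $A(S)\le p^0(S)$ over the $m$-subsets of $U$ gives
$$A(U)\le\frac{|U|-1}{m-1}\,p^0(U).$$
Since $m\ge3$, we obtain $e^TAe\le3k\,e^Tp^0$. For $|S|,|T|\le m$ we also obtain
$$(\chi^S)^TA\chi^T\le2A(S\cup T)\le5p^0(S)+5p^0(T).$$
Both ends are affine in each incidence vector separately, so the inequality extends to $\mathcal H\times\mathcal H$. The vector
$$p=5p^0+\frac1kAe+\frac{\operatorname{opt}(A)}n\,e$$
has all the required properties. □

Prices allow large entries to be cut off at little cost.

**Lemma 3** *Let $M$ be symmetric and nonnegative, and let $a,b\ge0$ be vectors with $(Mu)_i\le a_i+b^Tu$ for all $i\in V$ and $u\in\mathcal H$. Put $M'_{ij}=\min\{M_{ij},b_i,b_j\}$. Then every $X$ feasible for (1) satisfies*
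$$\langle M,X\rangle\le\langle M',X\rangle+2e^Ta.$$

*Proof* Fix $i$. Let $u_j=X_{ij}$ if $M_{ij}>b_j$, and $u_j=0$ otherwise. Then $u\in\mathcal H$, so $\sum_j(M_{ij}-b_j)^+X_{ij}\le a_i$. Sum over $i$, and use symmetry together with
$$M_{ij}-M'_{ij}\le(M_{ij}-b_i)^++(M_{ij}-b_j)^+.\qquad\square$$

## 5 Upper estimates for the gap

Let $t\ge2$ and let $y$ satisfy (7)–(9). The constraints (10) are not used in this section.

We estimate a weighted count of stars in two ways. The matrix inequalities bound it from below (Sect. 5.1), and the prices bound it from above (Sect. 5.2).

### 5.1 A moment inequality

Define a linear functional $L$ on polynomials in $x_1,\dots,x_n$ of degree at most $t$ without constant term by
$$L(x_{a_1}\cdots x_{a_s})=y_{a_1\dots a_s}.$$

**Lemma 4** *Let $f$ be a linear form with nonnegative coefficients. Then $L(x_if)^s\le L(f^s)$ for all $i\in V$ and $1\le s\le t$.*

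*Proof* For $s=1$ this follows from $y_{ia}\le y_a$. Let $s\ge2$. We may assume that $\mu=L(x_if)>0$.

Let $q$ be a form of degree at most $t-2$ with nonnegative coefficients. By (9), the bilinear form $(g,g')\mapsto L(qgg')$ on linear forms is positive semidefinite. Since $L(qx_i^2)=L(qx_i)$, Cauchy–Schwarz gives
$$L(qx_if)^2\le L(qx_i)\,L(qf^2).\tag{12}$$

Put $\ell_j=L(x_if^j)$, so that $\ell_0=1$ and $\ell_1=\mu$. Taking $q=x_if^j$ in (12) gives $\ell_{j+1}^2\le\ell_j\ell_{j+2}$ for $0\le j\le s-3$. Hence $\ell_0,\dots,\ell_{s-1}$ are positive and their successive ratios are at least $\mu$.

Taking $q=f^{s-2}$ in (12) now gives
$$L(f^s)\ge\ell_{s-1}^2/\ell_{s-2}\ge\mu\,\ell_{s-1}\ge\mu^s.\qquad\square$$

This is where the coupling matters. For $s=3$, the quantity $L(x_if^2)$ is read once from $Z^i$, and once from the matrices $Z^a$ with $a$ in the support of $f$.

### 5.2 Counting stars

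Let $M$ be symmetric and nonnegative with price vector $p$, and put $P=e^Tp$. Suppose that, for some $\delta>0$,
$$M_{ij}\le\delta\min\{p_i,p_j\}\qquad(i,j\in V).$$
Number the vertices so that $p_1\ge\dots\ge p_n$. Define $G_{ij}=M_{ij}/p_i$ for $i\le j$, and $G_{ij}=0$ for $i>j$. Thus $0\le G_{ij}\le\delta$.

**Lemma 5** *If $\theta,\gamma\ge0$, $u\in\theta\mathcal H$ and $c\in[0,\gamma]^n$, then*
$$\sum_ip_ic_i(Gu)_i\le2\theta\,p^Tc+\gamma\,p^Tu.$$

*Proof* The case $\theta=0$ is trivial, and by scaling we may assume $\theta=1$. It suffices to prove
$$\sum_ip_i\big((Gu)_i-2\big)^+\le p^Tu.\tag{13}$$

Split $R=\{i:(Gu)_i>2\}$, in increasing order, into groups $R_1,R_2,\dots$ of size $m$, the last possibly smaller. Let $i_g=\min R_g$, and let $u^g$ be $u$ with the entries before $i_g$ set to zero. Since $G$ is upper triangular,
$$\sum_{i\in R_g}p_i(Gu)_i\le(\chi^{R_g})^TMu^g\le p(R_g)+p^Tu^g.$$
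We have $p^Tu^1\le p^Tu$. For $g\ge2$ we have $p^Tu^g\le mp_{i_g}\le p(R_{g-1})$. Summing over $g$ gives $\sum_{i\in R}p_i(Gu)_i\le2p(R)+p^Tu$, which is (13). □

Put $f_i=\sum_jG_{ij}x_j$ and $T_s=\sum_ip_iL(f_i^s)$.

**Lemma 6** *For $1\le s\le t$,*
$$\langle M,X\rangle\le2P\,(T_s/P)^{1/s}\le6P\big(k+(\delta m)^{s-1}\big)^{1/s}.$$

*Proof* We have
$$\langle M,X\rangle\le2\sum_{i\le j}M_{ij}X_{ij}=2\sum_ip_iL(x_if_i).$$
Jensen's inequality with weights $p_i/P$, followed by Lemma 4, gives the first inequality.

Since $e\in k\mathcal H$, Lemma 5 with $u=c=e$ gives $T_1\le(2k+1)P$.

Let $s\ge2$. For $a=(a_1,\dots,a_{s-1})\in V^{s-1}$ put
$$y_a=y_{a_1\dots a_{s-1}},\qquad u^a_j=y_{a_1\dots a_{s-1}j},\qquad c^a_i=G_{ia_1}\cdots G_{ia_{s-1}}\le\delta^{s-1}.$$
By (8), $u^a\in y_a\mathcal H$. By (7) and repeated use of (8), $\sum_au^a=m^{s-1}e$. Lemma 5 therefore gives
$$T_s=\sum_a\sum_ip_ic_i^a(Gu^a)_i\le\sum_a\big(2y_a\,p^Tc^a+\delta^{s-1}p^Tu^a\big)=2T_{s-1}+(\delta m)^{s-1}P.$$
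By induction, and since $k\ge2$,
$$\frac{T_s}P\le2^sk+\sum_{j=0}^{s-1}2^{s-1-j}(\delta m)^j\le2^s\big(k+1+(\delta m)^{s-1}\big)\le3^s\big(k+(\delta m)^{s-1}\big).\qquad\square$$

### 5.3 The main estimate

Let $\phi_t=\phi_t(k,m)$ be the smallest of the numbers
$$m,\qquad(k+m^{s-1})^{1/s},\qquad(k^{s+1}+km^{s-1})^{1/(2s)}\qquad(1\le s\le t).\tag{14}$$
The last family is needed for large parts. It comes from applying Lemma 6 a second time, to a matrix that counts paths of length two.

**Theorem 2** *For all $k\ge2$, $m\ge3$ and $t\ge2$, the gap of $SDP_t$ is at most $165\,\phi_t$. In particular:*

1. *the gaps of $k\text{-}GP_{R2}$, $k\text{-}GP_{R3}$ and $SDP_{\rm fix}$ are at most $165\,\phi_2\le330\,n^{1/3}$;*
2. *the gap of $SDP_3$ is at most $165\,\phi_3\le330\,n^{2/7}$.*

*Proof* By (11), we must show that $\frac12\langle A,X\rangle\le165\,\phi_t\operatorname{opt}(A)$. We may assume $A\ne0$.

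Take $p$ from Lemma 2, put $P=e^Tp$, and let $M_{ij}=\min\{A_{ij},p_i,p_j\}$. Since $(Au)_i\le p_i+p^Tu$ on $\mathcal H$, Lemma 3 gives
$$\langle A,X\rangle\le\langle M,X\rangle+2P.$$
It suffices to prove $\langle M,X\rangle\le8P\phi_t$. Indeed, since $\phi_t\ge1$ and $P\le33\operatorname{opt}(A)$, this implies
$$\tfrac12\langle A,X\rangle\le5P\phi_t\le165\,\phi_t\operatorname{opt}(A).$$

For the first number in (14), note that $\langle M,X\rangle\le\sum_{i,j}p_iX_{ij}=mP$. For the second family, apply Lemma 6 with $\delta=1$.

For the third family, let $G$ be the matrix of Sect. 5.2 for $M$ and $p$. From $Me\le kp$ we get
$$Ge\le ke,\qquad G^Tp\le kp.$$
The matrix $B=G^T\operatorname{Diag}(p)\,G$ is nonnegative and positive semidefinite, and $T_2=\langle B,X\rangle$. By Lemma 6,
$$\langle M,X\rangle\le2\sqrt{P\langle B,X\rangle}.\tag{15}$$

Let $u\in\mathcal H$. Lemma 5 with $c=Ge_j$ and $\gamma=1$ gives
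$$(Bu)_j\le2kp_j+p^Tu.$$
So, by Lemma 3, the matrix $B'_{ij}=\min\{B_{ij},p_i,p_j\}$ satisfies
$$\langle B,X\rangle\le\langle B',X\rangle+4kP.$$

Lemma 5 with $c=Gu$ and $\gamma=k$ gives
$$u^TBu\le2p^TGu+k\,p^Tu\le3k\,p^Tu.$$
Since $2u^TBv\le u^TBu+v^TBv$, the vector $2kp$ is a price vector for $B$, and hence for $B'$. Apply Lemma 6 to $B'$, with this price vector and $\delta=1/k$. We obtain
$$\langle B,X\rangle\le12kP\big(k+(m/k)^{s-1}\big)^{1/s}+4kP\le16P\,(k^{s+1}+km^{s-1})^{1/s}.$$
By (15), $\langle M,X\rangle\le8P(k^{s+1}+km^{s-1})^{1/(2s)}$. This proves the general estimate.

For statement 1, recall that $SDP_2=k\text{-}GP_{R2}$, and that the other two bounds are no larger, by definition and by (5). If $\min\{k,m\}\le n^{1/3}$, then $\phi_2\le\min\{m,k+1\}\le2n^{1/3}$. Otherwise $k,m\le n^{2/3}$, and $\phi_2\le\sqrt{k+m}\le2n^{1/3}$.

For statement 2, put $\nu=n^{1/7}$. In each range of $m$, the listed member of (14) is at most $2\nu^2$.

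| Range | Member of (14) | Reason |
|---|---|---|
| $m\le\nu^2$ | $m$ | immediate |
| $\nu^2\le m\le\nu^3$ | $(k+m^2)^{1/3}$ | $k,\ m^2\le\nu^6$ |
| $\nu^3\le m\le\nu^4$ | $(k+m)^{1/2}$ | $k,\ m\le\nu^4$ |
| $\nu^4\le m\le\nu^5$ | $(k^4+km^2)^{1/6}$ | $k\le\nu^3$ and $km^2=nm\le\nu^{12}$ |
| $m\ge\nu^5$ | $k+1$ | $k\le\nu^2$ |

□

## 6 Comparison between the bounds

We now show that Theorem 2 is nearly tight for $t=2,3$ whenever $m\le k$. Every gap is at least one, so in proving $\Omega(\cdot)$ estimates we may assume that $n$ is large. Since $k\ge\sqrt n$, we may in particular assume $k\ge16$.

We use the following result of Lei and Rinaldo [15, Theorem 5.2], which builds on Feige and Ofek [10]. Let $A$ be the adjacency matrix of a random graph on $n$ vertices, with independent edges of probability at most $d/n$, where $d\ge\ln n$. Then $\|A-\mathbb EA\|=O(\sqrt d)$ with probability at least $1-1/n$.

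**Lemma 7** *There is a constant $C_0\ge1$ such that, for $3\le m\le k$ and $n$ sufficiently large, some graph on $V$ with adjacency matrix $A$ has the following properties:*

1. *all degrees lie in $[k,3k]$;*
2. *$E=A-\frac2mJ$ satisfies $\|E\|\le\lambda:=C_0\sqrt k$;*
3. *$\operatorname{opt}(A)\le2n\ln n$.*

*Proof* Include each edge independently with probability $2/m$. Properties 1 and 2 fail with probability tending to zero, by Chernoff's bound and by the quoted result with $d=2k$.

For $|S|=m$, the variable $A(S)$ is binomial with mean $m-1$, so $\mathbb E\exp(A(S))\le\exp(2m)$. The probability that some $m$-set has $A(S)\ge2m\ln n$ is therefore at most $n^m\exp(2m)\,n^{-2m}$. This also tends to zero. □

Fix this graph. Let $W=J-I-A$ be the adjacency matrix of its complement, and let $w^*=1$. Property 2 implies that $A\succeq-\lambda I$, and that $\|Av\|\le\lambda\|v\|$ for $v\perp e$.

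We need two further facts. First, if $|U|\ge2m$ and $d\in[\frac12,1]^U$, then
$$d=\sum_{S\subseteq U,\ |S|=m}\pi_S\chi^S\quad\text{for some }\pi\ge0.\tag{16}$$
Indeed, $md/e^Td$ has entries in $[0,1]$ with sum $m$, so it is a convex combination of such incidence vectors.

Second, let $y^0$ be the average of the feasible points of $SDP_3$ given by all $k$-sections, and let $X^0$ be its matrix $X$. For distinct $a,b,c$,
$$y^0_{ab}=\xi:=\frac{m-1}{n-1}\in\Big[\frac2{3k},\frac1k\Big],\qquad y^0_{abc}=\zeta:=\xi\,\frac{m-2}{n-2}\in[0,\xi].$$

### 6.1 The known bounds

**Theorem 3** *For $3\le m\le k$, the bound $\min\{k\text{-}GP_{R3},\,SDP_{\rm fix}\}$ has gap $\Omega(\phi_2/\ln n)$.*

*Proof* Put $\alpha=\min\{m/k,\,1/(2\lambda)\}$. Since $\phi_2\le\min\{m,\sqrt{2k}\}$, we have $\alpha k=\Omega(\phi_2)$. By Lemma 7, it suffices to show that $k\text{-}GP_{R3}$ and every $SDP_{\rm fix}(r)$ exceed $LB$ by $\Omega(\alpha kn)$.

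Let $U\subseteq V$ have size $n$ or $n-m$. Define a matrix indexed by $U$ by
$$\hat X_{ij}=\frac1k+\alpha A_{ij}\quad(i\ne j),\qquad\hat X_{ii}=\frac1{m-1}\sum_{j\in U\setminus\{i\}}\hat X_{ij}.$$
Then $\hat Xe=m\operatorname{diag}(\hat X)$ and
$$1-\frac1k\le\hat X_{ii}\le\frac{m+3\alpha k}{m-1}\le6.$$
Hence $\hat X\succeq(1-2/k-\alpha\lambda)I\succeq0$.

Apply (16) to $d=e-\operatorname{diag}(\hat X)/12$, and put
$$X^U=\frac1{12}\hat X+\sum_S\pi_S\chi^S(\chi^S)^T.$$
This matrix is nonnegative and positive semidefinite, with unit diagonal and row sums $m$. It satisfies $X^U_{ij}\ge\alpha A_{ij}/12$.

For $k\text{-}GP_{R3}$, take $X=\frac13X^V+\frac23X^0$. This matrix is feasible for (1), and its off-diagonal entries lie in $[\frac4{9k},\frac12]$. So (2) and (3) hold. The graph has at least $kn/2$ edges, so $\frac12\langle A,X\rangle\ge\alpha kn/72$.

For $SDP_{\rm fix}(r)$, choose an $m$-set $C\ni r$ and let $U=V\setminus C$. Extend $X^U$ by zeros, and put
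$$z=\chi^C,\qquad Z=zz^T,\qquad X=Z+X^U.$$
Then $N=\chi^U(\chi^U)^T-X^U\ge0$. The last hypothesis of Lemma 1 reads $(k-1)X^U\succeq\chi^U(\chi^U)^T$. It holds because $X^U\succeq0$, $X^U\chi^U=m\chi^U$ and $|U|=(k-1)m$. The other hypotheses are immediate.

The set $U$ spans at least $kn/2-3km\ge kn/4$ edges. By Lemma 1 and (11), $SDP_{\rm fix}(r)-LB\ge\alpha kn/48$. □

### 6.2 The coupled bound

**Theorem 4** *For $3\le m\le k$, the bound $SDP_3$ has gap $\Omega(\phi_3/\ln n)$. This remains true if the inequalities (3) are added.*

*Proof* Put
$$\alpha=\min\Big\{\frac mk,\ \frac1{2\lambda},\ \max\Big\{\frac{m^{2/3}}k,\ (2k\lambda^2)^{-1/3}\Big\}\Big\},\qquad
\omega=\begin{cases}2\alpha^3&\text{if }\alpha k\le m^{2/3},\\0&\text{otherwise.}\end{cases}$$
Since $\phi_3\le\min\{m,\sqrt{2k},(k+m^2)^{1/3}\}$, we have $\alpha k=\Omega(\phi_3)$. We also have
$$\alpha\le\tfrac18,\qquad\alpha^2k\le\tfrac14,\qquad\omega k^3\le2m^2,\qquad\text{and}\qquad2\alpha^3\lambda^2\le\tfrac1k\ \text{ if }\omega=0.$$
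It suffices to construct a feasible point with $X_{ab}\ge\alpha A_{ab}/4000$ for all $a,b$.

*Step 1: a solution of (8).* For distinct $a,b,c$ define
$$\begin{aligned}\hat y_{abc}={}&\frac9{k^2}+\frac\alpha k(A_{ab}+A_{ac}+A_{bc})\\&+\alpha^2(A_{ab}A_{ac}+A_{ab}A_{bc}+A_{ac}A_{bc})+\omega\sum_iA_{ia}A_{ib}A_{ic},\end{aligned}$$
$$\hat y_{ab}=\frac1{m-2}\sum_{c\ne a,b}\hat y_{abc},\qquad\hat y_a=\frac1{m-1}\sum_{b\ne a}\hat y_{ab}.$$
The equations in (8) hold by construction.

Since $(n-2)/(m-2)\ge k$ and all degrees are at least $m$,
$$\hat y_{ab}\ge\frac9k+\alpha A_{ab}+\omega(A^2)_{ab}\qquad(a\ne b).\tag{17}$$
It follows that
$$\hat y_{abc}\le\frac9{k^2}+\frac{3\alpha}k+\alpha^2+2\alpha^2A_{ab}+\omega(A^2)_{ab}\le\hat y_{ab}.$$
This in turn gives
$$(m-1)\hat y_a\ge\hat y_{ab}+\sum_{c\ne a,b}\hat y_{abc}=(m-1)\hat y_{ab}.$$
So all of (8) holds.

Since all degrees are at most $3k$,
$$(m-1)(m-2)\hat y_a\le9m^2+9\alpha km+27(\alpha k)^2+27\omega k^3\le99m^2.$$
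As $(m-1)(m-2)\ge2m^2/9$, we conclude that $\hat y_a\le450$.

*Step 2: the constraints (9).* Fix $r$, and put $h=Ae_r$ and $D=\operatorname{Diag}(h)$. We have $\hat Z^r(e-me_r)=0$, so it suffices to test $\hat Z^r$ on vectors $v$ with $v_r=0$.

For distinct $b,c$ different from $r$, the entry $\hat Z^r_{bc}$ equals the corresponding entry of
$$\Theta=\frac9{k^2}J+\frac\alpha k(he^T+eh^T)+\alpha^2hh^T+\frac\alpha kA+\alpha^2(DA+AD)+\omega ADA.$$
We claim that
$$\Theta+\frac2kI+\frac\alpha2D\succeq0.\tag{18}$$

Note that $\frac\alpha kA\succeq-\frac1{2k}I$, and that
$$\frac9{k^2}J+\tau(he^T+eh^T)+\alpha^2hh^T\succeq0\qquad(0\le\tau\le3\alpha/k).\tag{19}$$
If $\omega=2\alpha^3$, then (18) follows from these facts and
$$\frac\alpha2D+\alpha^2(DA+AD)+2\alpha^3ADA=\frac\alpha2(I+2\alpha A)D(I+2\alpha A)\succeq0.$$
If $\omega=0$, write $DA+AD=\frac2m(he^T+eh^T)+DE+ED$. Then (18) follows from (19) with $\tau=\alpha/k+2\alpha^2/m$, together with
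$$\frac\alpha2D+\alpha^2(DE+ED)=\frac\alpha2(D+2\alpha E)^2-2\alpha^3E^2\succeq-\frac1kI.$$

For $b\ne r$ we have
$$\Theta_{bb}=\frac9{k^2}+\Big(\frac{2\alpha}k+\alpha^2\Big)h_b+\omega(A^2)_{rb}.$$
By (17), $\hat Z^r_{bb}-\Theta_{bb}\ge2/k+\alpha h_b/2$. With (18), this proves $\hat Z^r\succeq0$. Consequently $\hat X=\frac1m\sum_r\hat Z^r\succeq0$ as well.

For later use, let $v$ be a unit vector with $v_r=0$ and $v\perp e$. Then
$$v^T\Theta v\le3k\alpha^2+\frac{\alpha\lambda}k+2\alpha^2\lambda+2\alpha^3\lambda^2\le2.$$
Since $\hat Z^r_{bb}\le450$, we obtain
$$v^T\hat Z^rv\le452.\tag{20}$$

*Step 3: normalization.* Apply (16) to $d_a=1-\hat y_a/1000$, and put
$$\tilde y_T=\frac{\hat y_T}{1000}+\sum_{S\supseteq T}\pi_S\quad(1\le|T|\le3),\qquad y=\frac14\tilde y+\frac34y^0.$$
Both $\tilde y$ and $y$ satisfy (7)–(9). By (17), $X_{ab}\ge\alpha A_{ab}/4000$.

The off-diagonal entries of $X$ lie in $[\frac1{2k},\frac13]$. This gives (3). It also gives
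$$N^r_{ij}\ge1-X_{ri}-X_{rj}-X_{ij}\ge0$$
for distinct $r,i,j$. The other entries of $N^r$ vanish by (6).

*Step 4: the matrix inequality in (10).* The matrix $\Lambda(y)=(k-2)(X-Z^r)-N^r$ is affine in $y$. By (6) it annihilates $e$ and $e_r$, so it suffices to test it on unit vectors $v$ orthogonal to both. For such $v$,
$$v^T\Lambda(y)v=(k-1)\,v^T(X-Z^r)v-v^TZ^rv.$$
At $y^0$, this equals $(k-1)(1-2\xi+\zeta)-(\xi-\zeta)\ge k-3$.

At $\tilde y$, we have $v^T\tilde Z^rv\le m\le k$, because $\tilde Z^r$ is nonnegative with row sums at most $m$. Moreover,
$$\tilde X-\tilde Z^r=\frac{\hat X-\hat Z^r}{1000}+\sum_{S\not\ni r}\pi_S\chi^S(\chi^S)^T\succeq-\frac{\hat Z^r}{1000}.$$
By (20), $v^T\Lambda(\tilde y)v\ge-2k$. Therefore
$$v^T\Lambda(y)v\ge\tfrac34(k-3)-\tfrac12k\ge0.$$

Thus $y$ is feasible and $\frac12\langle A,X\rangle\ge\alpha kn/8000$, whereas $\operatorname{opt}(A)\le2n\ln n$. □

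### 6.3 The resulting exponents

Every member of the last family in (14) is at least $\sqrt k$. For $m\le k$, the numbers $\phi_2$ and $\phi_3$ are therefore of order
$$\min\{m,\sqrt k\}\qquad\text{and}\qquad\min\{m,\sqrt k,(k+m^2)^{1/3}\},$$
respectively.

**Corollary 1** *Maximize the gap over all $k\ge2$ and $m\ge3$ with $km\le n$.*

1. *For each of $k\text{-}GP_{R2}$, $k\text{-}GP_{R3}$ and $SDP_{\rm fix}$, the maximum is $O(n^{1/3})$ and $\Omega(n^{1/3}/\ln n)$.*
2. *For $SDP_3$, the maximum is $O(n^{2/7})$ and $\Omega(n^{2/7}/\ln n)$.*

*Proof* The upper estimates are in Theorem 2. For the lower estimates, apply Theorem 3 with $m=\lfloor n^{1/3}\rfloor$ and $k=m^2$, and Theorem 4 with $m=j^3$, $k=j^4$ and $j=\lfloor n^{1/7}\rfloor$. □

The separation also occurs on individual unweighted graphs. Take $k=m^2$ and the instance fixed after Lemma 7. Both $SDP_{\rm fix}$ and $k\text{-}GP_{R3}$ exceed $LB$ by $\Omega(n^{4/3})$, while $SDP_3$ exceeds it by only $O(n^{11/9}\ln n)$.

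**Table 1** Exponents $\gamma$ for which the gap is $n^\gamma$, up to a factor $O(\ln n)$

| Bound | $m=n^{1/4}$ | $m=n^{1/3}$ | $m=n^{3/7}$ | Worst case over $k$ |
|---|---|---|---|---|
| $k\text{-}GP_{R2}$, $k\text{-}GP_{R3}$, $SDP_{\rm fix}$ | $1/4$ | $1/3$ | $2/7$ | $1/3$ |
| $SDP_3$ | $1/4$ | $2/9$ | $2/7$ | $2/7$ |
| $SDP_4$ | $\le3/16$ | $\le2/9$ | $\le2/7$ | $\le2/7$ |

## 7 Conclusion

For $m\le k$, fixing a single vertex as in [5] improves the gap of $k\text{-}GP_{R2}$ by at most a logarithmic factor. Coupling the programs for all vertices preserves dominance on every instance and lowers the worst-case exponent from $1/3$ to $2/7$.

The gain is asymptotic. It requires both $k$ and $m$ to grow, since all these gaps are $O(\min\{k,m\})$. The coupled program does not split into $n$ independent problems, so its comparable size does not imply a comparable running time. We also do not claim that $SDP_3$ dominates $k\text{-}GP_{R3}$ on every instance, although the inequalities (3) can be added without changing our estimates.

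We do not know whether Theorem 2 is tight for $m>k$, or whether some fixed $t>3$ gives a worst-case exponent below $2/7$.

## References

1. Bhaskara, A., Charikar, M., Chlamtáč, E., Feige, U., Vijayaraghavan, A.: Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In: Proceedings of STOC (2010)
2. Bhaskara, A., Charikar, M., Guruswami, V., Vijayaraghavan, A., Zhou, Y.: Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. In: Proceedings of SODA (2012)
3. Chuzhoy, J., Dalirrooyfard, M., Grinberg, V., Tan, Z.: A new conjecture on hardness of 2-CSP's with implications to hardness of densest $k$-subgraph and other problems. In: Proceedings of ITCS (2023)
4. De Klerk, E., E.-Nagy, M., Sotirov, R., Truetsch, U.: Symmetry in RLT-type relaxations for the quadratic assignment and standard quadratic optimization problems. Eur. J. Oper. Res. **233**(3), 488–499 (2014)
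5. De Klerk, E., Pasechnik, D., Sotirov, R., Dobre, C.: On semidefinite programming relaxations of maximum $k$-section. Math. Program. **136**, 253–278 (2012)
6. De Meijer, F., Sotirov, R., Wiegele, A., Zhao, S.: Partitioning through projections: strong SDP bounds for large graph partition problems. Comput. Oper. Res. **151** (2023). arXiv:2205.06788
7. Feige, U., Kortsarz, G., Peleg, D.: The dense $k$-subgraph problem. Algorithmica **29**, 410–421 (2001)
8. Feige, U., Seltser, M.: On the densest $k$-subgraph problem. Technical report, Weizmann Institute (1997)
9. Feo, T.A., Khellaf, M.: A class of bounded approximation algorithms for graph partitioning. Networks **20**, 181–195 (1990)
10. Feige, U., Ofek, E.: Spectral techniques applied to sparse random graphs. Random Struct. Algorithms **27**(2), 251–275 (2005)
11. Gvozdenović, N., Laurent, M., Vallentin, F.: Block-diagonal semidefinite programming hierarchies for 0/1 programming. Oper. Res. Lett. **37**, 27–31 (2009)
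12. Johnson, E.L., Mehrotra, A., Nemhauser, G.L.: Min-cut clustering. Math. Program. **62**, 133–151 (1993)
13. Karisch, S.E., Rendl, F.: Semidefinite programming and graph equipartition. In: Pardalos, P.M., Wolkowicz, H. (eds.) Topics in Semidefinite and Interior-Point Methods. AMS (1998)
14. Kleinberg, J., Tardos, É.: Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. J. ACM **49**(5), 616–639 (2002)
15. Lei, J., Rinaldo, A.: Consistency of spectral clustering in stochastic block models. Ann. Stat. **43**(1), 215–237 (2015)
16. Lisser, A., Rendl, F.: Graph partitioning using linear and semidefinite programming. Math. Program. **95**(1), 91–101 (2003)
17. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**(3), 411–430 (1990)
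18. Van Dam, E.R., Sotirov, R.: Semidefinite programming and eigenvalue bounds for the graph partition problem. Math. Program. **151**(2), 379–404 (2015)
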